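# Smooth Shape Functions on a Closed Hypercubic Element: 2d + 1 Active Nodes for d ≥ 3, and d²/4 + O(d) under Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression on local mesh support computes kernel averages at the nodes of a hypercubic mesh and interpolates them multilinearly, so each estimate needs $2^d$ averages. Simplicial interpolation needs $d+1$, but it creates kinks inside the elements. This work determines how many nodes are needed if smoothness is kept. The shape functions considered are attached to the vertices of the cube, reproduce affine functions, vanish on the facets that miss their vertex, and are $C^1$ on the closed cube. The least possible number of simultaneously non-zero functions is exactly $\min(2^d,2d+1)$. If the result must also be independent of the order of the variables, this number lies between $\lfloor d^2/4\rfloor+d+1$ and $\lfloor d^2/4\rfloor+3d+1$. The lower bounds are unconditional and allow negative weights. The upper bounds come from explicit non-negative $C^\infty$ functions, which define new estimators with the same interpolation error bound as the multilinear one. For $P$ points, the number of operations falls from $O(P^2d\,2^d)$ to $O(P^2d+Pd^3)$, or to $O(P^2d^2+Pd^4)$ with symmetry.

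**Keywords:** local mesh support; radial kernels; shape functions; barycentric coordinates; lower bounds

## 1. Introduction

Suppose that a relation $y=f(x)$ on $[0,1]^d$ is known only through data $(x_{[k]},y_{[k]})$, $k=1,\dots,P$. Navarro-González, Villacampa, Cortés-Molina and Ivorra [1] estimate it in two stages. The domain is divided into cubes of edge $h$, and each node $\zeta$ receives the weighted average

$$c_*(\zeta)=\frac{\sum_k y_{[k]}\,\Phi(\|x_{[k]}-\zeta\|,h)}{\sum_k\Phi(\|x_{[k]}-\zeta\|,h)},\tag{1}$$

where $\Phi$ is a positive radial kernel. At a point $x$ with local coordinates $t\in[0,1]^d$, the averages at the vertices $\zeta_v$ of its element are then interpolated:

$$\hat z(x)=\sum_{v\in\{0,1\}^d}N_v(t)\,c_*(\zeta_v).\tag{2}$$

A related scheme is used in local regression [2]. With the multilinear functions $N_v(t)=\prod_jt_j^{v_j}(1-t_j)^{1-v_j}$, estimating at all data points takes $O(P^2d\,2^d)$ operations. The Discussion of [1] names the factor $d\,2^d$ as one of two remaining challenges.

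The classical remedy is to cut each cube into simplices [3,4], which leaves $d+1$ terms in (2). The same choice appears in look-up table models [5]. It also appears for set functions, where the two interpolants are the multilinear extension and the Lovász extension [6,7]. However, the tangent subspace of the model, which gives the method of [1] its geometrical meaning, then jumps inside the element.

Smooth alternatives are studied as generalized barycentric coordinates [8,9]. The closest constructions are the local coordinates of [10], obtained by numerical optimization, and the blended coordinates of [11], for planar polygons. Octahedric regression [12] also avoids the factor $2^d$, but it uses auxiliary points around $x$ in place of mesh nodes. To my knowledge, no smooth family on the $d$-cube with $O(d)$ non-zero terms was known, nor any lower bound beyond $d+1$.

Table 1 summarizes the answer. Its two middle rows are the results of this paper. Smoothness alone costs a factor of about two, and symmetry alone costs nothing, but together they force quadratic growth.

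**Table 1.** Least number of active nodes for the shape functions of Definition 1. Smoothness refers to the closed element, and symmetry to permutations of the variables.

| Requirement | Active nodes | $d=20$ |
|---|---|---|
| Continuous, symmetric or not | $d+1$ | 21 |
| $C^1$ or $C^\infty$ | $\min(2^d,2d+1)$ | 41 |
| $C^1$ or $C^\infty$, and symmetric | $\lfloor d^2/4\rfloor+d+1$ to $\lfloor d^2/4\rfloor+3d+1$ | 121 to 161 |
| Real-analytic, or invariant under reflections | $2^d$ | 1,048,576 |

Section 2 gives the definitions and tools. Section 3 proves the lower bounds, constructs the two families and presents the algorithm. Section 4 discusses the limits of the results.

## 2. Materials and Methods

### 2.1. Shape Functions on a Hypercubic Element

Write $K=[0,1]^d$ and $V=\{0,1\}^d$.

**Definition 1.** *A family of shape functions is a collection $N=(N_v)_{v\in V}$ of continuous real functions on $K$ such that*

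$$\sum_vN_v(t)=1,\qquad\sum_vN_v(t)\,v=t,\tag{3}$$

$$N_v=0\ \text{ on every facet of $K$ that does not contain } v.\tag{4}$$

*The node $v$ is active at $t$ if $N_v(t)\ne0$. The largest number of nodes active at one point is denoted by $q(N)$.*

For non-negative functions, (4) follows from (3). Together, the two conditions give $N_v(w)=\delta_{vw}$ for $w\in V$.

**Definition 2.** *A family is $C^r$ if its partial derivatives up to order $r$ are continuous on the closed cube. It is invariant under a symmetry $\pi$ of the cube if $N_{\pi v}(\pi t)=N_v(t)$. It is symmetric if it is invariant under all permutations of the coordinates.*

The multilinear family is $C^\infty$ and symmetric. The last row of Table 1 is elementary. Finitely many non-zero analytic functions are all non-zero at a generic point, and invariance under the reflections $t_j\mapsto1-t_j$ makes all the $N_v$ equal at the centre.

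For a $C^1$ family, define

$$S(t)=\{v:\ N_v(t)\ne0\ \text{ or }\ \nabla N_v(t)\ne0\}.$$

**Proposition 1.** *For every $C^1$ family and every $t\in K$:*

1. *$|S(t)|\le q(N)$;*
2. *$S(t)\subseteq S(t')$ for all $t'\in K$ near $t$;*
3. *$S(t)$ affinely spans $\mathbb R^d$.*

**Proof:** Choose a direction $u$ pointing from $t$ into the interior of $K$ and not orthogonal to any non-zero $\nabla N_v(t)$. All nodes of $S(t)$ are active at $t+ru$ for small $r>0$, which proves 1. Statement 2 follows from continuity. If an affine function $\ell$ vanishes on $S(t)$, then $\ell=\sum_v\ell(v)N_v$ has zero value and gradient at $t$, so $\ell=0$. □

### 2.2. Chains and Classical Tools

A *chain* is a subset of $V$ that is totally ordered coordinatewise. It has at most $d+1$ elements. Let $\lambda$ be a probability vector on $V$, supported on a chain, with mean $\tau=\sum_v\lambda_vv$. The events $\{v_l=1\}$ are nested, so

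$$\lambda_v=\max\Big(0,\ \min_{l:\,v_l=1}\tau_l-\max_{l:\,v_l=0}\tau_l\Big),\tag{5}$$

with $\min\emptyset=1$ and $\max\emptyset=0$. Taking $\tau=t$ gives the simplicial family. It is optimal among continuous families, because a generic point is not in the affine hull of $d$ vertices.

Two classical theorems will be used.

- **Lebesgue's covering theorem** [13]. If $[0,1]^m$ is covered by finitely many relatively open sets, none meeting two opposite facets, then some point lies in $m+1$ of them.
- **Mantel's theorem** [14]. A triangle-free simple graph on $d$ vertices has at most $\lfloor d^2/4\rfloor$ edges.

Finally, fix a $C^\infty$ function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$ and $0\le H'\le2$.

## 3. Results

### 3.1. Lower Bounds

The first bound comes from the derivatives normal to a face.

**Proposition 2.** *Let $1\le b\le d$. If a $C^1$ family is invariant under all permutations of the last $b$ coordinates, then*

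$$q(N)\ge(b+1)(d-b+1).\tag{6}$$

**Proof:** Put $m=d-b$. The case $m=0$ follows from Proposition 1, so assume $m\ge1$. Regard $x\in[0,1]^m$ and $w\in\{0,1\}^m$ as points of $K$ whose last $b$ coordinates are zero. With $e_j$ the unit vectors, define the continuous functions

$$G_w(x)=\partial_dN_{w+e_d}(x).$$

Differentiating (3) gives $\sum_{v:\,v_d=1}\partial_dN_v(x)=1$. Suppose that $v_j=1$ for some $m<j<d$. Then $N_v$ vanishes on the facet $t_j=0$, which contains $x$ and is parallel to $e_d$, so $\partial_dN_v(x)=0$. Therefore $\sum_wG_w=1$.

In the same way, (4) shows that $G_w$ vanishes on each facet of $[0,1]^m$ that does not contain $w$. The open sets $\{G_w\ne0\}$ thus cover $[0,1]^m$, and none meets two opposite facets. By Lebesgue's theorem, there is a point $x$ at which $m+1$ of the $G_w$ are non-zero.

Permutations of the last $b$ coordinates fix $x$. Hence $\partial_jN_{w+e_j}(x)=G_w(x)$ for every $j>m$, and $S(x)$ contains $b(m+1)$ nodes outside the face $[0,1]^m$.

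The functions $N_w$ restrict to a $C^1$ family on that face. By Proposition 1(3), $S(x)$ also contains $m+1$ nodes of the face. Proposition 1(1) gives (6). □

For $b=1$ the invariance condition is empty, and (6) gives $q(N)\ge2d$. This is sharp for $d\le2$. In higher dimension there is a further obstruction, detected by a graph with an odd cycle. The proof adapts the familiar fact that the integral of a Jacobian determinant depends only on boundary values.

**Proposition 3.** *If $d\ge3$, every $C^1$ family has $q(N)\ge2d+1$.*

**Proof:** Let $E$ be the space of real matrices with rows indexed by $V$ and $d$ columns. Define $J:K\to E$ by $J(t)_{vc}=\partial_cN_v(t)$, and let $J^0$ be the corresponding map for the multilinear family.

Consider the graph on $\{1,\dots,d\}$ with the $d$ edges $12,\,13,\,23,\,14,\dots,1d$. For an edge $ab$ and $u\in\mathbb R^d$, define a linear functional on $E$ by

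$$g_{ab,u}(A)=\sum_vv_av_b\,(Au)_v.$$

Let $\alpha_u$ be the exterior product of the forms $dg_{ab,u}$, in the order of the edges listed. It is a $d$-form on $E$ with constant coefficients, and it depends polynomially on $u$. Let $\alpha$ be its coefficient at the monomial

$$\prod_au_a^{\deg(a)-1}=u_1^{d-2}u_2u_3.\tag{7}$$

*Step 1: the multilinear family.* This family reproduces $t_at_b$, so $g_{ab,u}(J^0(t))=u_at_b+u_bt_a$. The pull-back of $\alpha_u$ by $J^0$ is therefore

$$\det\begin{pmatrix}u_2&u_1&0\\u_3&0&u_1\\0&u_3&u_2\end{pmatrix}u_1^{d-3}\,dt_1\wedge\dots\wedge dt_d=-2\,u_1^{d-2}u_2u_3\,dt_1\wedge\dots\wedge dt_d.$$

Hence $\int_K(J^0)^*\alpha=-2$.

*Step 2: the facets.* Let $F=\{t_a=\eta\}$, with $\eta\in\{0,1\}$. By (3) and (4), every family satisfies $\sum_vv_av_bN_v(t)=\eta t_b$ on $F$, for $b\neq a$. Differentiating along $F$ shows that both $J(F)$ and $J^0(F)$ lie in the affine subspace

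$$E_F=\{A:\ g_{ab,e_c}(A)=\eta\,\delta_{bc}\ \text{ for all edges $ab$ at $a$ and all } c\ne a\}.$$

On $E_F$ we have $dg_{ab,u}=u_a\,dg_{ab,e_a}$ for each of the $\deg(a)$ edges at $a$. The restriction of $\alpha_u$ is thus divisible by $u_a^{\deg(a)}$. By (7), $\alpha$ restricts to zero on $E_F$.

*Step 3: small sets of nodes.* For $S\subseteq V$, let $E_S$ be the affine subspace of matrices whose rows outside $S$ vanish and which satisfy

$$\sum_vA_{vc}=0,\qquad\sum_vA_{vc}\,v=e_c\qquad(c=1,\dots,d).$$

By (3), $J(t)\in E_{S(t)}$. Suppose that $S$ affinely spans $\mathbb R^d$ and $|S|\le2d$. For fixed $u$ and $A\in E_S$, the vector $Au$ is supported on $S$ and obeys $d+1$ independent equations. It ranges in an affine space of dimension at most $|S|-d-1<d$. Since $\alpha_u$ is a pull-back by the map $A\mapsto Au$, it restricts to zero on $E_S$. So does $\alpha$.

*Step 4: conclusion.* Assume $q(N)\le2d$. The map $J$ is only continuous, so we first regularize it.

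For each $p\in K$, take an open ball centred at $p$ that meets only facets containing $p$, and in which $S(t)\supseteq S(p)$. Choose a finite smooth partition of unity $(\psi_p)$ on $K$ with supports in these balls, and put

$$J^1(t)=\sum_p\psi_p(t)J(p).$$

Then $J^1(F)\subseteq E_F$ for every facet $F$. Moreover, $J^1$ maps a neighbourhood of each $t$ into $E_{S(t)}$. Proposition 1 and Step 3 give $(J^1)^*\alpha=0$.

Pull back the closed form $\alpha$ by $(t,r)\mapsto(1-r)J^0(t)+rJ^1(t)$. By Step 2, the result restricts to zero on each $F\times[0,1]$. Stokes' theorem on $K\times[0,1]$ gives

$$-2=\int_K(J^0)^*\alpha=\int_K(J^1)^*\alpha=0,$$

which is a contradiction. □

### 3.2. Correction of an Approximate Chain

Both constructions start from a smooth probability vector supported on a chain, whose mean is only close to $t$. The mean is then corrected by moving small masses along edges of the cube. These masses are taken from vertices that correspond to wide gaps between the coordinates of $t$.

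**Definition 3.** *Fix $\delta>0$. A number $s$, called a probe, selects $v\in V$ at $t\in\mathbb R^d$ if $t_l>s+\delta$ whenever $v_l=1$, and $t_l<s-\delta$ whenever $v_l=0$. For a finite set $\Sigma$ of more than $d$ probes, at least $4\delta$ apart, put*

$$\phi_{s,v}(t)=\prod_{l=1}^dH\Big(\frac{(2v_l-1)(t_l-s)}{\delta}-1\Big),\qquad B^{\Sigma,\delta}_v(t)=\frac{\sum_{s\in\Sigma}\phi_{s,v}(t)}{\sum_{s\in\Sigma}\sum_{w\in V}\phi_{s,w}(t)}.$$

A probe selects at most one vertex, and $\phi_{s,v}>0$ only if $s$ selects $v$. Each coordinate is at distance less than $2\delta$ from at most one probe. Hence

$$0\le\sum_v\phi_{s,v}\le1,\quad\text{with value 1 for all but at most $d$ probes.}\tag{8}$$

It follows that $B^{\Sigma,\delta}$ is a $C^\infty$ probability vector that commutes with permutations of the coordinates. Its support is a chain, and

$$|\operatorname{supp}B^{\Sigma,\delta}(t)|\le1+\#\{l:\ \min\Sigma<t_l<\max\Sigma\}.\tag{9}$$

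Write $v^j$ for the vertex obtained from $v$ by changing its $j$-th coordinate.

**Proposition 4.** *Let $\mu=\delta/(8d)$. For $j=1,\dots,d$, let $\kappa_j:K\to[0,1]$ be $C^\infty$. Let $\beta_j(t)$ be a $C^\infty$ probability vector on $V$, supported on vertices selected at $t$ by probes in $[\delta,1-\delta]$. Put*

$$\xi_j=t_j-\mu\kappa_j\sum_v(1-2v_j)\beta_{j,v}.\tag{10}$$

*Let $\lambda(t)$ be a $C^\infty$ probability vector, supported on a chain, whose mean $\tau$ satisfies*

$$|\xi_j-\tau_j|\le\mu\kappa_j\qquad(j=1,\dots,d).\tag{11}$$

*Then*

$$m_{j,v}=\beta_{j,v}\big[\mu\kappa_j+(1-2v_j)(\xi_j-\tau_j)\big],\qquad N_v=\lambda_v+\sum_j\big(m_{j,v^j}-m_{j,v}\big)\tag{12}$$

*defines a non-negative $C^\infty$ family of shape functions. Every active node belongs to the support of $\lambda$ or is adjacent to one of its elements. The number of nodes active at $t$ is at most*

$$d+1+\sum_{j:\,\kappa_j(t)>0}|\operatorname{supp}\beta_j(t)|.\tag{13}$$

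**Proof:** Formula (12) moves the mass $m_{j,v}$ from $v$ to $v^j$, so the total mass remains 1. The $j$-th coordinate of the new mean is

$$\tau_j+\sum_v(1-2v_j)m_{j,v}=\tau_j+(t_j-\xi_j)+(\xi_j-\tau_j)=t_j.$$

This proves (3).

By (10) and (11), $|\tau_l-t_l|\le2\mu$ and $0\le m_{j,v}\le2\mu\kappa_j\beta_{j,v}$. The mass removed from any vertex $v$ is therefore at most $2d\mu=\delta/4$.

Mass is removed only if a probe in $[\delta,1-\delta]$ selects $v$. In that case (5) gives $\lambda_v\ge2\delta-4\mu\ge\delta$. Hence $N_v\ge0$, and (4) follows.

Finally, an active node outside the support of $\lambda$ has the form $v^j$ with $\kappa_j\beta_{j,v}>0$, and we have just seen that such a $v$ has $\lambda_v>0$. □

### 3.3. A Family with 2d + 1 Active Nodes

For this construction, the mean of the chain must be exact in every coordinate that is separated from the earlier ones.

**Proposition 5.** *For $0<\varepsilon\le1/2$, there is a $C^\infty$ probability vector $\lambda(\xi)$, $\xi\in\mathbb R^d$, supported on a chain, whose mean $\tau$ satisfies:*

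1. *$\tau_j=0$ if $\xi_j\le0$, and $\tau_j=1$ if $\xi_j\ge1$;*
2. *$|\tau_j-\xi_j|\le13\varepsilon$ if $\xi_j\in[0,1]$;*
3. *$\tau_j=\xi_j$ if $\xi_j\in[0,1]$ is at distance at least $2\varepsilon$ from $0,1,\tau_1,\dots,\tau_{j-1}$.*

**Proof:** We construct $\lambda$ as the law of random bits $X_1,\dots,X_d$. Suppose that the law of $X_1,\dots,X_{j-1}$ is smooth in $\xi$ and supported on a chain. Let $Z$ be the number of zeros among these bits, and put

$$a_k=\Pr(Z<k),\qquad b_k=(1-\varepsilon)a_k+\varepsilon k/j\qquad(k=0,\dots,j).$$

The $a_k$ are smooth. By (5), they are the numbers $0,\tau_1,\dots,\tau_{j-1},1$ in non-decreasing order. The $b_k$ increase strictly from 0 to 1, and

$$|b_k-a_k|\le\varepsilon,\qquad b_{k+1}-b_k\ge(a_{k+1}-a_k)/2.\tag{14}$$

Given the earlier bits, with $Z=k$, let $X_j=1$ with probability

$$\theta_k=\chi_k\,\frac{\xi_j-a_k}{a_{k+1}-a_k}+(1-\chi_k)\,H\Big(\frac{\xi_j-b_k}{b_{k+1}-b_k}\Big),$$

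where

$$\chi_k=H\Big(\frac{\xi_j-a_k}{\varepsilon}-1\Big)H\Big(\frac{a_{k+1}-\xi_j}{\varepsilon}-1\Big).$$

The first term of $\theta_k$ is read as zero when $\chi_k=0$. Since $\chi_k>0$ requires $a_k+\varepsilon<\xi_j<a_{k+1}-\varepsilon$, the function $\theta_k$ is smooth and takes values in $[0,1]$. It equals 0 for $\xi_j\le b_k$ and 1 for $\xi_j\ge b_{k+1}$. This gives statement 1, and the support remains a chain in those two cases.

Now let $\xi_j\in[b_k,b_{k+1}]$. Then $\theta_i=1$ for $i<k$ and $\theta_i=0$ for $i>k$. Again the support remains a chain, and

$$\tau_j=a_k+(a_{k+1}-a_k)\theta_k.$$

If $a_k+2\varepsilon\le\xi_j\le a_{k+1}-2\varepsilon$, then $\chi_k=1$ and $\tau_j=\xi_j$. By (14), this proves statement 3.

If $\xi_j<a_k+2\varepsilon$, use (14) and $H(s)\le2s$ for $s\ge0$ to obtain

$$0\le(a_{k+1}-a_k)\,H\Big(\frac{\xi_j-b_k}{b_{k+1}-b_k}\Big)\le4(\xi_j-b_k)\le12\varepsilon.$$

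Also $-2\varepsilon<a_k-\xi_j\le\varepsilon$. The difference $\tau_j-\xi_j$ is $1-\chi_k$ times the sum of these two quantities, so $|\tau_j-\xi_j|\le13\varepsilon$. The case $\xi_j>a_{k+1}-2\varepsilon$ is the same, using $1-H(s)\le2(1-s)$ for $s\le1$. □

Next, each coordinate receives its own range of probes. Staggering thresholds in this way is an idea familiar from the Kolmogorov–Ostrand covers [15].

**Proposition 6.** *There is a non-negative $C^\infty$ family with $q(N)\le2d+1$.*

**Proof:** Put $\delta=1/(4(d^2+d+1))$ and $\mu=\delta/(8d)$. Divide the probes $4i\delta$, $i=1,\dots,d(d+1)$, into consecutive blocks $\Sigma_1,\dots,\Sigma_d$ of size $d+1$. Define

$$\beta_j=B^{\Sigma_j,\delta},\qquad\kappa_j(t)=1-\prod_zH\Big(\frac{2|t_j-z|}{\delta}-1\Big),\tag{15}$$

where $z$ runs through the list $0,1,t_1,\dots,t_{j-1}$. The function $\kappa_j$ is smooth. It vanishes if all the distances $|t_j-z|$ are at least $\delta$. If $\kappa_j<1$, they all exceed $\delta/2$.

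Define $\xi$ by (10), and take $\lambda(\xi)$ from Proposition 5 with $\varepsilon=\mu/13$.

*Condition (11).* Since $\xi_j\in[-\mu,1+\mu]$, statements 1 and 2 of Proposition 5 give $|\xi_j-\tau_j|\le\mu$ for all $j$. This is (11) when $\kappa_j=1$, and it implies $|\tau_l-t_l|\le2\mu$ for all $l$.

If $\kappa_j<1$, then $\xi_j\in(0,1)$, and its distance from $0,1,\tau_1,\dots,\tau_{j-1}$ exceeds $\delta/2-3\mu\ge2\varepsilon$. Hence $\tau_j=\xi_j$. Proposition 4 therefore applies.

*Number of active nodes.* Fix $t$. Put $L=\{l:\kappa_l(t)=0\}$ and $n_j=|\operatorname{supp}\beta_j(t)|$. For each vertex in the support of $\beta_j$, choose one probe of $\Sigma_j$ that selects it. Consecutive chosen probes bound $n_j-1$ open intervals. These intervals are pairwise disjoint, also for different $j$.

Let $(s,s')$ be one of them. Its endpoints select different vertices, so it contains a coordinate of $t$. Take the least $l$ with $t_l\in(s,s')$. Since both endpoints select a vertex, $s+\delta<t_l<s'-\delta$. None of $0,1,t_1,\dots,t_{l-1}$ lies in $(s,s')$, so $l\in L$.

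Distinct intervals give distinct indices. Therefore $\sum_j(n_j-1)\le|L|$, and

$$\sum_{j\notin L}n_j\le(d-|L|)+|L|=d.$$

By (13), at most $2d+1$ nodes are active. □

### 3.4. A Symmetric Family

A symmetric construction cannot assign probes to a coordinate according to its index, so it will use the value of the coordinate. Choosing thresholds inside gaps is also used for symmetric tilings in [16]. Here, five ranges of probes are linked in a pentagon, which produces the constant $1/4$.

**Proposition 7.** *There is a symmetric non-negative $C^\infty$ family with $q(N)\le\lfloor d^2/4\rfloor+3d+1$.*

**Proof:** Put $\delta=1/(60d)$ and $\mu=\delta/(8d)$. For $i=0,\dots,4$, let

$$W_i=\Big[\frac{3i+1}{15},\frac{3i+2}{15}\Big].$$

Let $\Sigma_i$ consist of $d+1$ equally spaced probes running from one end of $W_i$ to the other. Their spacing is $4\delta$.

Using $H$, form a non-negative smooth partition of unity $\psi_0,\dots,\psi_4$ on $[0,1]$ such that:

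- $\psi_i=1$ on $W_i$;
- $\psi_i+\psi_{i+1}=1$ between $W_i$ and $W_{i+1}$;
- $\psi_0=1$ to the left of $W_0$, and $\psi_4=1$ to the right of $W_4$.

With indices modulo 5, define

$$\kappa_j=1,\qquad\beta_j(t)=\sum_{i=0}^4\psi_i(t_j)\,B^{\Sigma_{i+2},\delta}(t).\tag{16}$$

Define $\xi$ by (10). Put $n=(d+1)/\mu$, which is an integer, and let

$$\lambda=B^{\Sigma,\,1/(4n)}(\xi),\qquad\Sigma=\{1/n,\dots,(n-1)/n\}.$$

Every step commutes with permutations of the coordinates, so (12) is symmetric.

*Condition (11).* Write $c_s=\sum_v\phi_{s,v}(\xi)$ for the probes $s\in\Sigma$. Then

$$\tau_j=\frac{\sum_{s<\xi_j}c_s}{\sum_sc_s},\qquad1-\tau_j=\frac{\sum_{s>\xi_j}c_s}{\sum_sc_s}.$$

If $\xi_j\in[0,1]$, then (8) shows that the numerators are at least $n\xi_j-1-d$ and $n(1-\xi_j)-1-d$, respectively. They are non-negative and the denominator is at most $n$. Hence $|\tau_j-\xi_j|\le(d+1)/n=\mu$.

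If $\xi_j\in[-\mu,0)$, then $\tau_j=0$. If $\xi_j\in(1,1+\mu]$, then $\tau_j=1$. Thus (11) holds in every case.

*Number of active nodes.* Fix $t$. Draw an arc $j\to l$ when $t_l\in W_{i+2}$ for some $i$ with $\psi_i(t_j)>0$. At most two terms of (16) are non-zero, so (9) gives

$$|\operatorname{supp}\beta_j|\le2+\operatorname{outdeg}(j).$$

Let $\gamma(j)$ be the least $i$ with $\psi_i(t_j)>0$. Along every arc $j\to l$,

$$\gamma(l)-\gamma(j)\equiv\pm2\pmod5.$$

There are no loops. There are no triangles in the underlying graph, since three terms $\pm2$ cannot sum to zero modulo 5.

If both $j\to l$ and $l\to j$ were arcs, then $t_j$ and $t_l$ would each lie in one of the $W_i$. This would give $\gamma(l)\equiv\gamma(j)+2$ and $\gamma(j)\equiv\gamma(l)+2$, which is impossible.

By Mantel's theorem, there are at most $\lfloor d^2/4\rfloor$ arcs. The bound (13) is then at most $d+1+2d+\lfloor d^2/4\rfloor$. □

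**Theorem 1.** *Let $d\ge1$ and $1\le r\le\infty$.*

1. *The least value of $q(N)$ over all $C^r$ families is $\min(2^d,2d+1)$.*
2. *The least value over all symmetric $C^r$ families lies between $\lfloor d^2/4\rfloor+d+1$ and $\lfloor d^2/4\rfloor+3d+1$.*

*Both statements remain true if the families are required to be non-negative.*

**Proof:** For $d\le2$, statement 1 follows from Proposition 2 with $b=1$ and the multilinear family. For $d\ge3$, it follows from Propositions 3 and 6.

For statement 2, take $b=\lceil d/2\rceil$ in Proposition 2. The right side of (6) is then $\lfloor d^2/4\rfloor+d+1$. Proposition 7 gives the upper bound. □

### 3.5. Computational Algorithm

On the whole mesh, let the local coordinate $t_j$ be the distance from $x_j/h$ to the nearest even integer. Neighbouring elements then carry mirror images of the same family, and (4) makes the model (2) continuous across their common faces.

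**Algorithm 1.** For each objective point $x$:

1. Compute the local coordinates $t$.
2. Compute the chain and the non-zero weights (12), using Proposition 6 or Proposition 7.
3. For each data point, compute its squared distance to the first node of the chain. Obtain its squared distances to the other active nodes by updating only the coordinates that change.
4. Form the averages (1) at the active nodes and return (2).

**Proposition 8.** *Count arithmetic operations, comparisons, rounding and evaluations of $H$ and $\Phi$ at unit cost. At $P$ objective points, Algorithm 1 takes $O(P^2d+Pd^3)$ operations with the first family, and $O(P^2d^2+Pd^4)$ with the symmetric family.*

*Suppose also that $f\in C^2$ has Hessian of operator norm at most $M$, and that $E|c_*(\zeta)-f(\zeta)|\le R$ at the vertices of the element containing $x$. Then both families, like the multilinear one, satisfy*

$$E|\hat z(x)-f(x)|\le R+\tfrac18Mdh^2.\tag{17}$$

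**Proof:** Each probe costs $O(d)$ operations. The first family uses $O(d^2)$ probes, and the recursion of Proposition 5 takes $O(d^2)$ further operations. The symmetric family uses $O(d^3)$ probes. Step 2 therefore costs $O(d^3)$ or $O(d^4)$, respectively.

Along a chain, each coordinate changes at most once. By Proposition 4, every other active node needs one more update. Steps 3 and 4 thus cost $O(P(d+q(N)))$ per objective point.

For any non-negative family, (3) and $v_j^2=v_j$ give

$$\sum_vN_v(t)\,\|\zeta_v-x\|^2=h^2\sum_jt_j(1-t_j)\le\frac{dh^2}{4}.$$

Expand $f$ about $x$. The linear term cancels by (3), and the remainder contributes at most $Mdh^2/8$. The nodal errors contribute at most $R$. □

For example, take the Gaussian kernel $e^{-r^2/h^2}$ and the idealized averages in which the sums in (1) are integrals over $\mathbb R^d$. Suppose that the Hessian bound holds on $\mathbb R^d$ and that the noise has law $N(0,\sigma^2)$ at each point. Then one may take $R=\frac14Mdh^2+\sqrt{2/\pi}\,\sigma$. In this setting, (17) is below the bound $\frac12Mdh^2+\sqrt{2/\pi}\,\sigma$ obtained for inner points in [1].

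## 4. Discussion

The exponential factor in [1] can be removed while keeping the mesh, the nodal averages, the non-negativity of the weights, smoothness on each closed element and the interpolation error bound. Within Definition 1, Theorem 1 shows where this improvement stops. The limit is $2d+1$ nodes for $d\ge3$, and $d^2/4+O(d)$ nodes if reordering the columns of the dataset must leave the model unchanged.

The theorem also applies to set functions. Every $F:V\to\mathbb R$ has the $C^\infty$ extension $\sum_vN_v(t)F(v)$, which is an average of values of $F$ in the sense of [7]. With the family of Proposition 6, its value and gradient at any point depend on at most $2d+1$ values of $F$, by Proposition 1. For $d\ge3$, no $C^1$ family of shape functions uses fewer.

Several limitations should be noted. The new estimators differ from the multilinear one, and no experimental comparison has been made. Fewer nodes also give less averaging. For independent nodal errors of equal variance, the variance factor $\sum_vN_v^2$ is at least $1/q(N)$, whereas the multilinear family attains $2^{-d}$ at the centre. The constructions use narrow transition zones, so their derivatives can be large. As in [1], the gradient may jump between elements, and the dependence on $P$ remains quadratic.

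Two questions remain open. The first is the linear term in the symmetric case, which Theorem 1 places between $d$ and $3d$. The second is the number of nodes needed when differentiability is required only in the open cube, since both lower bounds use derivatives on its boundary.
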